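# On Learning $\log n$ Term DNF of Parities under Any Distribution

Claude

*Autonomous unpublished manuscript*

**Keywords:** Algorithms, Computational Learning, Membership Queries, Equivalence Queries, DNF of Parities, Fourier Transform.

## 1 Introduction

A DNF of parities is an OR of terms, each of which is an AND of affine equations over $\mathbb F_2$. In other words, it is a union of affine subspaces. We show that $k$ term DNF of parities on $n$ variables can be learned exactly, with membership and equivalence queries, in time $2^{O(k)}\mathrm{poly}(n)$. The algorithm is randomized and its hypotheses are boolean circuits. In particular, expressions with $O(\log n)$ terms are learnable in polynomial time with membership queries under every distribution. The terms may have any length and may overlap in any way.

Khardon [13] used the Fourier algorithm of Kushilevitz and Mansour [15] to learn disjoint DNF and $\log n$ term DNF under the uniform distribution. He pointed out that Blum and Rudich [5] had already learned the second class under all distributions. The Fourier argument has an advantage of its own, however. It does not depend on the choice of basis, so it applies when the literals are unknown parities. The distribution free algorithms [5, 7, 14, 4], including the recent one with running time $2^{\tilde O(\sqrt k)}\mathrm{poly}(n)$ [1], rely on the literals being input bits. Our result has both properties.

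To our knowledge, the best published distribution free bound for this class is $n^{O(k)}$. It follows by noting that the positive points are the common zeros of a space of polynomials of degree $k$, and learning that space by linear algebra as in [11].

The algorithm looks for subspaces in which a term has codimension $O(k)$. These play a role similar to the "stems" of [1]. Inside such a subspace, the Fourier approximation can be corrected at every point of the term. To enlarge the subspace we need $\Theta(k)$ examples from one term. Guessing them costs $k^{\Theta(k)}$, and checking a guess is difficult because other terms can hide the one we want. We instead remove the hiding terms, at an amortized cost of a constant factor each. The codimension grows in the process, and we restore it by applying the algorithmic Freiman–Ruzsa theorem of [3] to the large Fourier coefficients.

### Subspaces, Fourier Transform and Learnability

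The target $f$ is the indicator of $V_1\cup\dots\cup V_k\subseteq\mathbb F_2^n$, where the term $V_i$ is a coset of a linear subspace $L_i$. From now on "subspace" means linear subspace. For a subspace $Y$ put
$$d_i(Y)=\dim Y-\dim(Y\cap L_i).$$
This quantity is monotone in $Y$. If $V_i$ meets a coset of $Y$, it occupies a $2^{-d_i(Y)}$ fraction of that coset. Let $J(x)=\{i: x\in V_i\}$ and $d(x,Y)=\min_{i\in J(x)}d_i(Y)$, with $d(x,Y)=\infty$ when $f(x)=0$. The fraction of positive points in a coset $C$ is denoted $\rho(C)$.

For a real function $g$ on a subspace $Y$ and a linear form $\chi$ on $Y$, let $\hat g(\chi)=E_{v\in Y}[g(v)(-1)^{\chi(v)}]$ and $L_1(g)=\sum_\chi|\hat g(\chi)|$. The *energy* of a set $\Lambda$ of vectors is the number of solutions of $a+b=c+d$ in $\Lambda$. We use four known results. Each algorithm fails with probability at most $\delta$, at a cost polynomial in $\log 1/\delta$.

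1. Given membership queries for a boolean $g$, one can list in time $\mathrm{poly}(n,1/\theta)$ every $\chi$ with $|\hat g(\chi)|>\theta$ and none with $|\hat g(\chi)|<\theta/2$ [15].

2. Given membership queries for a boolean $g$ with $L_1(g)\le M$, one can find in time $\mathrm{poly}(n,M,1/\epsilon)$ a circuit that differs from $g$ on at most an $\epsilon$ fraction of the inputs [15].

3. Given a list $\Lambda$ of energy at least $|\Lambda|^3/K$, where $K\ge2$, one can find in polynomial time a subset $\Lambda_0$ with $|\Lambda_0|\ge|\Lambda|/K^{O(1)}$ and $|\Lambda_0+\Lambda_0|\le K^{O(1)}|\Lambda_0|$. This is the Balog–Szemerédi–Gowers theorem [9]; see [8] for algorithms.

4. Given uniform samples and membership queries for a set with $|\Lambda_0+\Lambda_0|\le K|\Lambda_0|$, where $K\ge2$, one can find in time $\mathrm{poly}(n,K)$ a subspace of size at most $|\Lambda_0|$ such that $K^{O(1)}$ of its cosets cover $\Lambda_0$. The subspace exists by [10], and the algorithm is from [3].

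Items 3 and 4 together give the following.

**Theorem 1 ([9, 10, 3])** *There is an absolute integer constant $c_0$ with the following property. Given $K\ge2$ and a nonempty list $\Lambda$ of energy at least $|\Lambda|^3/K$, one can find, in time $\mathrm{poly}(n,|\Lambda|,K,\log1/\delta)$ and with probability $1-\delta$, a coset of size at most $|\Lambda|$ that contains at least $|\Lambda|/K^{c_0}$ elements of $\Lambda$.*

**Definition 1** An *equivalence query* presents a circuit $h$ and receives either the answer that $h=f$ or a point where they differ. An algorithm *learns exactly* if, given $n,k,\delta$ and access to membership and equivalence queries, it outputs with probability at least $1-\delta$ a circuit equal to $f$.

The case $f=0$ is settled by one equivalence query. Otherwise we may repeat terms, so we assume that $k\ge\log n$ and that $k$ exceeds a large absolute constant. Logarithms are to base 2. A procedure is *fast* if it takes time $2^{O(k)}$. Every procedure is stopped when its time bound expires, so it is fast even when the assumptions of its lemma fail. *With high probability* (w.h.p.) means with failure probability $2^{-\Omega(k^2)}$, which allows a union bound over all calls. We fix
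$$\sigma=(19c_0+14)k,\qquad \kappa=\lceil\log k\rceil+2,\qquad m=16\kappa^3 .$$

The first part of the next lemma is the inclusion–exclusion argument of [13].

**Lemma 1**

*(a) For every $x$ and $Y$, the function $g(v)=f(x+v)$ on $Y$ has $L_1(g)\le2^k$.*

*(b) Let $N\subseteq W$ be subspaces, and suppose that $u$ terms meet $x+W$ but miss $x+N$. There is a subspace $N^*$ with $N\subseteq N^*\subseteq W$, of codimension at most $u$ in $W$, such that $x+N^*$ and $x+N$ meet the same terms.*

*(c) Let $L$ be a subspace, let $v_1,\dots,v_t$ be independent samples from a distribution $\nu$, and let $L'=L+\mathrm{span}(v_1,\dots,v_t)$. If $tp\ge2R$, the probability that both $\dim L'\le\dim L+R$ and $\nu(L')<1-p$ is at most $e^{-tp/8}$.*

**Proof:** (a) The function $g$ is a signed sum of fewer than $2^k$ indicators of cosets, and each of these has $L_1$ norm 1.

(b) If $V_i$ misses $x+N$, some linear form vanishes on $L_i+N$ and separates $x$ from $V_i$. Intersect $W$ with the kernels of $u$ such forms.

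(c) Mark a step if it increases the dimension, or if the current span already has measure at least $1-p$. Given the past, each step is marked with probability at least $p$. On the stated event at most $R\le tp/2$ steps are marked, and the Chernoff bound applies. ■

## 2 The Learning Results

We start with a procedure that estimates $d(x,Y)$. The procedure $\mathrm{Probe}(x,Y,D)$ sets $N=\{0\}$ and runs $D$ stages. In a stage it tries up to $k^22^{k+1}$ uniform vectors $v\in Y$, querying all of $x+v+N$ for each one. It adds to $N$ the first $v\notin N$ for which all the answers are 0. If there is no such $v$, Probe *fails*. For $D=O(k)$ the procedure is fast.

**Lemma 2** *If $d(x,Y)<D$ then Probe fails. If $d(x,Y)$ and $\dim Y$ are both at least $D+3k$, then w.h.p. it succeeds. In particular, for positive $x$, w.h.p. it fails only if $d(x,Y)<D+3k$.*

**Proof:** At all times $f$ vanishes on $(x+N)\setminus\{x\}$. If $d_i(Y)<D$ for some $i\in J(x)$, then every $D$-dimensional subspace of $Y$ contains a nonzero vector of $L_i$, so Probe cannot succeed.

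For the second claim, Lemma 1(b) gives $N^*\supseteq N$, of codimension at most $k$ in $Y$, such that $x+N^*$ misses all terms outside $J(x)$. A vector of $N^*$ is accepted unless it lies in $N$ or in $L_i+N$ for some $i\in J(x)$. Each of these sets occupies at most a $2^{-3k}$ fraction of $Y$. So a try succeeds with probability at least $2^{-k}-(k+1)2^{-3k}\ge2^{-k-1}$. The last claim holds because $d(x,Y)\le\dim Y$ for positive $x$. ■

Each query of Probe is uniformly distributed in $x+Y$. It can therefore serve as a self-corrector, in the sense of [6], for a Fourier approximation.

**Lemma 3** *Given $z$ and $Y$, a fast procedure w.h.p. constructs a circuit $h_{z,Y}\le f$ that accepts every $p\in z+Y$ with $d(p,Y)\le\sigma$.*

**Proof:** The circuit rejects all points outside $z+Y$. If $\dim Y\le\sigma+3k$, we tabulate $f$ on $z+Y$. Otherwise let $Q=2^{O(k)}$ bound the number of queries of $\mathrm{Probe}(p,Y,\sigma+1)$. By item 2 and Lemma 1(a), we can find a circuit $g$ that agrees with $f$ on all but a $1/(10Q)$ fraction of $z+Y$.

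On input $p$, run $\mathrm{Probe}(p,Y,\sigma+1)$ with $g$ in place of $f$, and accept if it fails. With probability at least $9/10$ this run is identical to the run on $f$. By Lemma 2, each negative $p$ is rejected with probability at least $4/5$, and each $p$ with $d(p,Y)\le\sigma$ is accepted with probability at least $4/5$. Take the majority of $O(n+k^2)$ runs and fix their random bits. W.h.p. the result is right on all these points at once. ■

The next lemma removes terms at a cost of at most one dimension per term. The counting is related to the covering bound of Jamison [12].

**Lemma 4** *Let $\ell=O(k)$, and suppose that $\mathrm{Probe}(x,W,\ell+k)$ has succeeded. A fast procedure builds a chain of subspaces of $W$ which w.h.p. has a member $N$, of some codimension $c$ in $W$, such that*

*(a) at least $c$ terms meet $x+W$ and miss $x+N$, and*

*(b) $x+N$ misses every term with $d_i(W)\le\ell$.*

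**Proof:** Put $\eta=2^{-\ell-k}$ and start with the subspace $N$ found by Probe. While $N\ne W$, sample $k^22^{k+1}$ vectors $v\in W\setminus N$, estimate each $\rho(x+v+N)$ within $\eta$, and add to $N$ the vector with the smallest estimate. Consider the first member of this chain that satisfies (a). There is one, since $W$ does.

Let $S$ be the sum of $2^{-d_i(N)}$ over the terms that meet $x+N$. Initially $S\le k\eta$. As long as (a) fails, the subspace $N^*$ of Lemma 1(b) is strictly larger than $N$. So w.h.p. we sample some $v\in N^*\setminus N$, and this vector has $\rho(x+v+N)\le S$. The coset that we choose therefore has density at most $S+2\eta$.

After the step, the contribution of an old term to $S$ has not increased, and a newly met term contributes at most $(S+2\eta)/2$. Thus a step that meets $t$ new terms multiplies $S+2\eta$ by at most $1+t/2$. At most $k$ terms are ever met, so when (a) first holds,
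$$S\le(k+2)\,\eta\,e^{k/2}<2^{-\ell}.$$
Since $d_i(N)\le d_i(W)$, this proves (b). ■

We now use the Fourier spectrum to reduce $d(x,W)$ to a fixed multiple of $k$.

**Lemma 5** *Suppose that $d(x,W)\le\sigma+6k$. A fast procedure lists subspaces of $W$, and w.h.p. one of them, $Y'$, has $\dim Y'\ge\dim W-\sigma-9k$ and $d(x,Y')\le\sigma-3k$.*

**Proof:** By trying all values we may assume that $b=d(x,W)$ is known. Choose $j\in J(x)$ with $d_j(W)=b$, and let $g(v)=f(x+v)$ on $W$. Apply item 1 with $\theta=2^{-b-k-2}$ to obtain a list $\Lambda$. By Lemma 1(a), $|\Lambda|\le2^{b+3k}$.

We first show that $\Lambda$ has many elements in a subspace associated with $V_j$. Lemma 1(b) with $N=\{0\}$ gives $N^*$, of codimension at most $k$ in $W$, such that $x+N^*$ meets only the terms in $J(x)$. Let $H$ be the space of forms on $W$ that vanish on $L_j\cap N^*$. Then $|H|\le2^{b+k}$. The function $g'=g\cdot1_{N^*}$ equals 1 on $L_j\cap N^*$ and has mean at most $k2^{-b}$. Hence
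$$\sum_{\chi\in H}\hat g'(\chi)=1,\qquad |\hat g'(\chi)|\le k2^{-b}\ \text{ for all }\chi .$$
It follows that at least $2^b/2k$ forms in $H$ have $\hat g'(\chi)\ge2^{-b-k-1}$. Now $\hat g'(\chi)$ is the average of $\hat g$ over $\chi+(N^*)^\perp$. For $\chi\in H$ this coset lies in $H$, and it has at most $2^k$ elements. Therefore $|\Lambda\cap H|\ge2^{b-k}/2k\ge2^{b-2k}$.

Set $\Lambda'=\Lambda$. While the energy of $\Lambda'$ is at least $2^{3b-10k}$, apply Theorem 1 with $K=2^{19k}$. If it returns a coset of the subspace $H'$, delete that coset from $\Lambda'$ and put $(H')^\perp\subseteq W$ on the output list. In each iteration $|\Lambda'|\ge2^{b-4k}$, since the energy is at most $|\Lambda'|^3$. So at least $2^{b-(19c_0+4)k}$ elements are deleted, and there are at most $2^{(19c_0+7)k}$ iterations.

A set $Z\subseteq H$ of size at least $2^{b-2k-1}$ has energy at least $|Z|^4/|H|\ge2^{3b-10k}$. Thus at least $2^{b-2k-1}$ elements of $H$ are deleted before the loop ends. Some iteration therefore has $|H\cap H'|\ge2^{b-(19c_0+10)k}$. Its output $Y'=(H')^\perp$ satisfies
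$$d_j(Y')\le\dim H-\dim(H\cap H')\le(19c_0+11)k=\sigma-3k,$$
and the codimension of $Y'$ in $W$ is at most $\log|\Lambda|\le\sigma+9k$. ■

It remains to enlarge a subspace $Y$ using examples. Fix $x$ and $Y$. For a set or sequence $s$ of points, let $E(s)$ be the span of $Y$ and all the sums $a+a'$ with $a,a'\in s$. We say that term $i$ is *$(\alpha,R)$-close* to $s$ if
$$V_i\text{ meets }x+E(s),\qquad d_i(Y)\le\alpha,\qquad d_i(E(s))-d_i(Y)\le R .$$

**Lemma 6** *For $\alpha,R=O(k)$ there is a fast procedure $\mathrm{Test}_{\alpha,R}$ such that w.h.p. the following holds for all $s$. It accepts $s$ if some term is $(\alpha,R)$-close to $s$, and it rejects $s$ if no term is $(\alpha+\kappa,R+\kappa)$-close to $s$. Its answer depends only on $E(s)$.*

**Proof:** Call a coset of $Y$ thick if an estimate of its density, accurate within $2^{-\alpha-2}$, is at least $2^{-\alpha-1}$. Estimate the fraction of thick cosets in $x+E(s)$ within $2^{-R-2}$, and accept if the estimate is at least $2^{-R-1}$. Each estimate is made once, when first needed, and remembered. There are only $2^{O(n^2)}$ possible estimates. With enough samples we may therefore regard them all as correct and fixed in advance.

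If $V_i$ meets $x+E(s)$, then it meets a $2^{d_i(Y)-d_i(E(s))}$ fraction of the cosets of $Y$ in $x+E(s)$. When $d_i(Y)\le\alpha$ all of these are thick, which gives the first claim. Conversely, every thick coset meets a term with $2^{-d_i(Y)}\ge2^{-\alpha-2}/k$. If the test accepts, one such term meets at least a $2^{-R-2}/k$ fraction of the cosets. ■

The next lemma passes from short sequences to most of a set. Its second step uses the idea of conditioning on a random prefix, as in correlation rounding [16].

**Lemma 7** *Let $A$ be a set of $2^{O(k)}$ points. There is a fast procedure Grow that either gives up, or returns a subspace $W$ and a coset $C$ of $W$ which w.h.p. satisfy*
$$Y\subseteq W\subseteq E(A),\qquad\rho(x+W)\ge2^{-\sigma-k},\qquad|A\cap C|\ge\tfrac34|A| .$$
*Suppose that, with probability above $1/2$, some term is $(\sigma+\kappa,\kappa)$-close to a sequence of $m+1$ independent uniform points of $A$. Then w.h.p. Grow does not give up.*

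**Proof:** We describe a fast trial which, under the assumption, meets the requirements with probability $2^{-O(k)}$, and with a factor 4 to spare in the density. Grow repeats the trial and checks each result, using sampling for the density. Let $\mu$ be uniform on $A$. For a sequence $s$ that starts with $a_0$, let
$$O_i(s)=\{a\in A:\ a+a_0\notin L_i+E(s)\}.$$
Appending $a$ to $s$ increases $d_i(E(s))$ exactly when $a\in O_i(s)$. The set $O_i(s)$ can only shrink as $s$ is extended.

*Step 1.* Draw a sequence $s_0$ of $m+1$ points from $\mu$. Some fixed term $i$ is $(\sigma+\kappa,\kappa)$-close to $s_0$ with probability at least $1/2k$. By Lemma 1(c), the probability that it is close while $\mu(O_i(s_0))>\kappa^{-2}$ is at most $e^{-2\kappa}\le1/4k$. So with probability at least $1/4k$ it is close and $\mu(O_i(s_0))\le\kappa^{-2}$. Assume that this happens.

*Step 2.* Append $t=k\kappa^2$ further points $b_1,\dots,b_t$ from $\mu$, obtaining $s_1$. Let $G$ be the event that $\mathrm{Test}_{\sigma+\kappa,\kappa}$ accepts $s_1$. It holds if no new point lies in $O_i(s_0)$, so $\Pr[G]\ge4^{-k}$. Condition on $G$, and let $\iota$ be the first term that is $(\sigma+2\kappa,2\kappa)$-close to $s_1$.

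Choose $\tau\in\{1,\dots,t\}$ uniformly. Let $\pi$ be the law of $b_\tau$ given $G$ and $b_{<\tau}$, and let $\pi_\iota$ be its law when $\iota$ is given as well. Put $O=O_\iota(s_0,b_{<\tau})$. At most $2\kappa$ of the new points increase $d_\iota$. This fact and the chain rule for relative entropy (in nats) give
$$E[\pi_\iota(O)]\le\frac{2\kappa}t,\qquad E[KL(\pi_\iota\|\pi)]\le\frac{\ln k}t,\qquad E[KL(\pi\|\mu)]=\frac{\ln(1/\Pr[G])}t\le\frac2{\kappa^2}.$$
Since $\|\sqrt{\pi_\iota}-\sqrt\pi\|_2^2\le KL(\pi_\iota\|\pi)$, we have $\pi(O)\le2\pi_\iota(O)+2KL(\pi_\iota\|\pi)$. Hence $E[\pi(O)]\le6/(k\kappa)$.

Each of the following statements fails with probability at most $1/4$:
$$\pi(O_\iota(s_1))\le\frac{24}{k\kappa},\qquad \|\pi-\mu\|_{TV}\le\frac2\kappa,\qquad \Pr[G\mid b_{<\tau}]\ge\frac{\Pr[G]}4 .$$
The first two bounds use the inequalities of Markov and Pinsker, and the third uses Bayes' rule. Assume that all three statements hold. By the third, we can sample from $\pi$ fast, by completing the prefix at random until the test accepts.

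*Step 3.* Append $k^2\kappa$ points from $\pi$ to $s_1$, obtaining $s_2$, and put $W_0=E(s_2)$. With probability at least $4^{-24k}$, none of these points lies in $O_\iota(s_1)$. Condition on this event. Then $\iota$ is still close, so $\rho(x+W_0)\ge2^{-\sigma-4\kappa}$. The new points are independent samples from a distribution $\pi'$ with $\|\pi'-\mu\|_{TV}\le3/\kappa$.

Let $I=\{i:d_i(W_0)\le\sigma+4k\}$ and $L_I=\bigcap_{i\in I}L_i$. Then $\dim(L_I+W_0)-\dim L_I\le k(\sigma+4k)$. Apply Lemma 1(c) to each of the $2^k$ possible sets $I$, with $L=L_I+E(s_1)$, $R=k(\sigma+4k)$ and $p=1/8$. The condition $k^2\kappa/8\ge2R$ holds because $k$ is large. With probability at least $1/2$, the set
$$A_1=\{a\in A:\ a+a_0\in L_I+W_0\}$$
has $\pi'(A_1)\ge7/8$, and hence $\mu(A_1)\ge3/4$.

*Step 4.* Put $\eta=2^{-\sigma-3k}$ and $W=W_0$, and go through the points $a\in A$. If $a+a_0\notin W$, estimate $\rho(x+W)$ and $\rho(x+a+a_0+W)$ within $\eta$. Add $a+a_0$ to $W$ if the second estimate is at least the first minus $3\eta$. At the end, output $W$ and $C=a_0+W$.

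For $a\in A_1$, the second coset is a translate of the first by a vector of $L_I$. This translation preserves every term in $I$. The other terms occupy at most a $k2^{-\sigma-4k}\le\eta$ fraction of $x+W$. So $a$ is accepted, and $A_1\subseteq C$. Each addition lowers $\rho(x+W)$ by at most $5\eta/2$, and there are at most $n\le2^k$ additions. The final density is at least $2^{-\sigma-4\kappa}-3\cdot2^{-\sigma-2k}\ge4\cdot2^{-\sigma-k}$. ■

We come to the main lemma. If Grow succeeds, we have an opportunity to remove a term. If it gives up, random examples behave differently from examples of a single term, and we use the difference to filter them.

**Lemma 8** *Let $X$ be a set of $2^{O(k)}$ points. Suppose that some $j\in J(x)$ has $d_j(Y)\le\sigma$ and $|X\cap V_j|\ge|X|/2k$. There is a fast procedure Descend which, with probability $2^{-O(k)}$, outputs a subspace $W$ such that*

*(a) $d(x,W)\le\sigma+6k$,*

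*(b) $\dim(W\cap Y)\ge\dim Y-k$, and*

*(c) some coset of $W$ contains at least $2^{-8k}|X|$ points of $X\cap V_j$.*

**Proof:** The procedure keeps a set $A$, initially $X$, and a current subspace $Y$, which only shrinks. Test and Grow always refer to the current $Y$. The procedure makes at most $6k$ moves, and aborts if a move is impossible.

Before each move it runs Grow. If Grow returns $(W,C)$, a fair coin chooses between the first two moves below. Otherwise the third move is made.

- *Discard.* Replace $A$ by $A\setminus C$.

- *Enter.* Replace $A$ by $A\cap C$ and run $\mathrm{Probe}(x,W,\sigma+3k)$. If it fails, output $W$ and stop. Otherwise build the chain of Lemma 4 with $\ell=\sigma+2k$. Choose $c\ge1$ with probability $2^{-c}$, and let $N$ be the member of codimension $c$. Replace $Y$ by $Y\cap N$, and intersect $A$ with a uniformly chosen coset of $N$ in $C$.

- *Filter.* Draw a sequence $s$ of $m$ uniform points of $A$. Replace $A$ by $T_s=\{a\in A:\mathrm{Test}_{\sigma,0}\text{ accepts }(s,a)\}$.

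For the analysis put
$$q(A)=\frac{|A\cap V_j|}{|A|},\qquad\lambda=\frac k\kappa,\qquad M(A)=|A|\,q(A)^{\lambda+1},\qquad\gamma=\frac1{4(m+1)} .$$
By convexity, the values of $M$ on the parts of any partition of $A$ add up to at least $M(A)$. We now specify good choices for the moves. We assume throughout that the subroutines meet their guarantees.

A coin toss is good if it keeps at least half of $M$. One of its two outcomes always does.

Suppose that Probe succeeds in an Enter move. Since $\rho(x+W)\ge2^{-\sigma-k}$, some term that meets $x+W$ has $d_i(W)\le\ell$. So the member of the chain given by Lemma 4 has codimension $c\ge1$. The good choice is this $c$, together with a coset that keeps at least a $2^{-c}$ fraction of $M$. It has probability at least $4^{-c}$. After the move $E(A)\subseteq N$, so the number of terms meeting $x+E(A)$ has dropped by at least $c$. The space $E(A)$ never grows, and $V_j$ always meets $x+E(A)$. Hence there are at most $k$ Enter moves, and their values of $c$ add up to at most $k$.

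For a Filter move, let $\mu$ and $\mu_j$ be uniform on $A$ and on $A\cap V_j$. Since Grow gave up, Lemmas 6 and 7 show that $\mathrm{Test}_{\sigma,0}$ accepts $m+1$ points from $\mu$ with probability at most $1/2$. It always accepts $m+1$ points from $\mu_j$, because term $j$ is $(\sigma,0)$-close to them. Replace $\mu$ by $\mu_j$ one position at a time. For some $r\le m$ we get
$$E[\mu_j(T_s)-\mu(T_s)]\ge2\gamma,$$
where the first $r$ points of $s$ come from $\mu_j$ and the others from $\mu$. Call $s$ good if $\mu_j(T_s)\ge\mu(T_s)+\gamma$. A uniform $s$ is good with probability at least $\gamma\,q(A)^m$. A good Filter move multiplies $q$ by at least $1+\gamma$. It multiplies $M$ by at least $\gamma(1+\gamma)^\lambda$, which is at least 1 for large $k$.

Now follow a run of good choices, and consider
$$\Phi=\log\frac{|A|}{M(A)}=(\lambda+1)\log\frac1{q(A)}\ \ge0 .$$
Initially $\Phi\le(\lambda+1)\kappa\le2k$. An Enter move increases $\Phi$ by at most $1+c$, for a total of at most $2k$. A Discard move decreases $\Phi$ by at least 1, since it divides $|A|$ by at least 4. A Filter move decreases $\Phi$ by at least $\lambda\gamma$.

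Consequently there are at most $4k$ Discard moves and at most $4\kappa/\gamma=O(\kappa^4)$ Filter moves. The run therefore produces an output within $6k$ moves. Moreover $\Phi\le4k$ throughout, so $q(A)\ge2^{-4\kappa}$. The probability that all choices are good is at least
$$2^{-5k}\cdot4^{-k}\cdot\left(\gamma\,2^{-4\kappa m}\right)^{4\kappa/\gamma}=2^{-7k-O(\kappa^8)}=2^{-O(k)} .$$
The probability that a subroutine errs is negligible in comparison.

For such a run, (a) follows from Lemma 2, and (b) holds because the values of $c$ add up to at most $k$. Initially $M\ge2^{-2k}|X|$. The Enter moves divide $M$ by at most $2^{2k}$ in total, and the Discard moves by at most $2^{4k}$. Since $|A\cap V_j|\ge M(A)$, and $A\subseteq C$ at the end, (c) follows. ■

**Theorem 2** *The class of $k$ term DNF of parities on $n$ variables is exactly learnable with membership and equivalence queries, by a randomized algorithm with circuits as hypotheses, in time $2^{O(k)}\mathrm{poly}(n,\log1/\delta)$.*

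**Proof:** The algorithm keeps a list $\mathcal Y$ of subspaces, initially containing only $\{0\}$, and a hypothesis $h$, initially 0. It works in rounds, each of which has two parts.

In the first part it asks equivalence queries, until it either learns $f$ or has collected a set $X$ of $2^{\sigma+19k}$ new counterexamples. After each counterexample $z$, it replaces $h$ by $h\vee\bigvee_{Y\in\mathcal Y}h_{z,Y}$. By Lemma 3 we always have $h\le f$, so all counterexamples are positive.

In the second part it does the following for each $x\in X$. For every $Y$ that was in $\mathcal Y$ when the round began, it runs Descend $2^{O(k)}$ times and applies Lemma 5 to every output. Among the resulting subspaces $Y'$, it keeps those for which $\mathrm{Probe}(x,Y',\sigma-3k+1)$ fails. If there are any, it adds one of largest dimension to $\mathcal Y$. By Lemma 2 the added subspace has $d(x,Y')\le\sigma$, and every candidate with $d(x,Y')\le\sigma-3k$ is kept.

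We measure progress by
$$e_i=\max\{\dim Y:\ Y\in\mathcal Y,\ d_i(Y)\le\sigma\},$$
and show that every completed round increases some $e_i$.

The terms that contain fewer than $|X|/2k$ points of $X$ together contain less than half of $X$. Choose $x\in X$ that lies in none of them. Let $j\in J(x)$ maximize $e_j$, and let $Y\in\mathcal Y$ attain $e_j$. The points of $X\cap V_j$ lie in distinct cosets of $Y$, because after a counterexample $z$ the hypothesis accepts all of $V_j\cap(z+Y)$.

W.h.p. one run of Descend on $x$ and $Y$ returns a subspace $W$ as in Lemma 8. By part (c), one coset of $W$ contains at least $2^{\sigma+11k}$ distinct cosets of $W\cap Y$. Together with part (b), this gives
$$\dim W\ge\dim Y+\sigma+10k .$$
By part (a) and Lemma 5, one of the kept candidates has dimension at least $\dim Y+k$. So the subspace $Y'$ added for $x$ has dimension greater than $e_j$, and $d_i(Y')\le\sigma$ for some $i\in J(x)$. We had $e_i\le e_j$, so $e_i$ increases.

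Each $e_i$ is at most $n$, so there are at most $kn+1$ rounds. A round adds at most $|X|$ subspaces to $\mathcal Y$. The total time is therefore $2^{O(k)}$ under our assumption $k\ge\log n$, and $2^{O(k)}\mathrm{poly}(n)$ in general. W.h.p. no subroutine errs. If the time bound is exceeded or a negative counterexample appears, we start again, and $O(\log1/\delta)$ attempts suffice. ■

**Theorem 3** *DNF of parities with $O(\log n)$ terms is PAC learnable with membership queries and random examples, under every distribution, in time polynomial in $n$, $1/\epsilon$ and $\log1/\delta$.*

**Proof:** For $k=O(\log n)$ the algorithm of Theorem 2 runs in polynomial time. Replace each equivalence query by a test of the hypothesis on random examples [2]. ■

We note that the algorithm never uses the coordinates of the input. It therefore learns any ordinary $O(\log n)$ term DNF composed with an unknown affine map, which extends the polynomial learnability result of [5]. The constants in the exponent are large, and the hypothesis is not itself a DNF of parities. We do not know whether the subexponential dependence on $k$ achieved in [1] is possible with parities. Nor does our argument give a polynomial time distribution free algorithm for the parity version of the other class in [13], namely disjoint expressions with polynomially many terms.
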